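# Beyond Two Answers: One Mistaken Agent Can Drive a Large Softmax Co-RL Ring to Chance Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-RL trains a ring of agents without labels by rewarding each agent for matching the vote of its predecessor. Its convergence theorem treats two agents and merges all wrong answers into one. We show that convergence can fail robustly once both simplifications are removed. We keep the rest of the model (one prompt, expected continuous-time GRPO updates, no clipping or KL term), give each of $m$ answers its own softmax logit, and allow any group size $K\ge3$.

With three answers and any number $N\ge15$ of agents, there is an open set of initializations from which every agent cycles through the answers forever. For every $m\ge3$ and all large $N$, one mistaken agent can cause this. We construct an open set of initializations in which the other $N-1$ agents are almost perfectly accurate, yet the average accuracy ends within $O(1/N)$ of the chance level $1/m$. Started from the same accuracies, the merged model converges to accuracy one. The cause is an effect that needs a third answer: successive changes of opinion repel each other as they travel around the ring.

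## 1 Introduction

A model that is rewarded for agreeing with its own majority vote reinforces its own mistakes. Co-RL (Yang et al., 2026) instead places $N$ agents on a directed ring and rewards each one against the vote of its predecessor. Its authors prove that two agents with accuracies $p_A+p_B>1$ both converge to the correct answer, and that every initialization off the line $p_A+p_B=1$ leads to consensus. They ask how the size, diversity and topology of the cohort affect learning.

That analysis merges all wrong answers into one, whereas the algorithm votes over distinct answers. Merging looks conservative, because wrong answers that are kept apart split their votes. This suggests a question: *do the conclusions of the binary model carry over to larger cohorts with several wrong answers?*

We show that they do not. For the expected GRPO dynamics of tabular softmax agents, we prove the following.

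- **Consensus can fail.** With three answers, every ring of at least 15 agents has an open set of initializations from which no agent converges (Theorem 2).
- **One mistaken agent can erase the cohort's advantage.** With $m\ge3$ answers and $N$ large, one mistaken agent can bring an otherwise almost perfect ring to accuracy $1/m+O(1/N)$. The initial policies come from open sets that do not depend on $N$ (Theorem 1).
- **Both numbers in Theorem 1 are optimal.** With no mistaken agent, no agent ever prefers a wrong answer (Proposition 2). With two answers, a large and accurate ring corrects any one fixed agent (Proposition 3).

Thus neither the initial accuracies nor their average can certify success in the way they do for two agents and two answers: the average can start arbitrarily close to one and end arbitrarily close to chance.

## 2 Related Work

**Label-free RL.** TTRL (Zuo et al., 2025) rewards a model against its own vote, typically with GRPO (Shao et al., 2024). Hwang et al. (2026) and Hwang and Hwang (2026) analyze multi-answer mean dynamics for a single self-rewarded learner. The closest result to ours is Theorem 1 of Yang et al. (2026), and our Proposition 1 extends their derivation to $m$ answers. We know of no earlier analysis of the ring with distinct wrong answers.

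**Softmax policy gradient.** The $O(1/t)$ convergence of softmax policy gradient and its slow escape from confident mistakes are known (Mei et al., 2020a,b). We need the escape time to second order, because that term decides whether the ring converges.

**Cycles in learning.** Cycles with geometrically lengthening phases are classical in games with conflicting interests (Shapley, 1964; Gaunersdorfer and Hofbauer, 1995). Biggar and Papadimitriou (2026) study their stability in general games, and Czechowski and Piliouras (2021) study limit sets in cyclically coupled binary games. In our setting every agent wants to agree, and the rewards favor no cyclic order of the answers.

**Waves on rings.** Reducing a dynamical system to the motion of its fronts is a standard idea (Carr and Pego, 1989). Horikawa and Kitajima (2009) apply it to one-way rings of bistable neurons, where the waves are transient. Our stable waves resemble the twisted states of oscillator rings (Wiley et al., 2006). The barrier in the proof of Theorem 1 is a discrete relative of the modulus-of-continuity method of Kiselev et al. (2007).

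## 3 Preliminary

Fix a prompt with answers $1,\dots,m$, of which answer 1 is correct. Agent $n\in\{1,\dots,N\}$ has logits $\theta_n\in\mathbb R^m$ and policy $p_n=\operatorname{softmax}(\theta_n)$. Its *accuracy* is $p_{n,1}$, and its *leader* is its most likely answer. It is *mistaken* unless answer 1 is its unique leader.

Each agent draws $K\ge3$ independent answers. The label of agent $n$ is the most frequent answer drawn by agent $n-1$, with ties broken uniformly and agent $0$ meaning agent $N$. Write $V_z(p)$ for the probability that this vote returns $z$ under policy $p$. A draw earns reward 1 if it equals the label and 0 otherwise.

GRPO centers the rewards of a group and divides them by their standard deviation. Groups with constant reward give no update. As in Yang et al. (2026), we study the expected update in continuous time, with a common learning rate $\eta$ and without clipping or KL regularization.

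## 4 Method

This section describes the construction informally. The proofs are in the appendices.

**Fronts.** Suppose an agent receives one label until time $\tau$ and a new label afterwards. It has become confident, so it adopts the new answer only near time $(1+m/2)\tau$. The label of its successor then changes. The change of opinion therefore travels around the ring, and we call it a *front*.

**Repulsion.** Suppose the label changes from $a$ to $b$ at time $\tau_-$ and from $b$ to a third answer $c$ at a much later time $\tau$. Answer $c$ has been suppressed for longer than $a$, so it is harder than average to recover. This lengthens the second delay by a relative amount of order $(\tau_-/\tau)^{1/m}$. Having been trained on $b$ for less time shortens the delay only by order $\tau_-/\tau$. A front thus slows down as it approaches the one ahead, and a train $1\to2\to\dots\to m\to1$ spreads out evenly over the ring.

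**Creating the train.** We use one agent that almost never gives the correct answer and has increasing probabilities on answers $2,\dots,m$. Its successor is almost always correct and ranks the wrong answers in the opposite order. The successor first adopts the wrong answer that it samples most easily, and then moves on to those that are rewarded more often. The mistaken agent is eventually corrected, but by then the train has left.

## 5 Theoretical Analysis

**Training dynamics.** Define

$$\omega(x)=\mathbb E_{Y\sim\operatorname{Bin}(K-2,x)}\sqrt{\frac{K-1}{(Y+1)(K-1-Y)}},\qquad \omega_0=\frac{2\sqrt{K-1}}K .$$

The polynomial $\omega$ satisfies $\omega(x)=\omega(1-x)$, $\omega(0)=1$ and $\omega_0\le\omega\le1$ on $[0,1]$. Let $e_z$ be the $z$-th unit vector.

**Proposition 1 (Dynamics with $m$ answers).** *After time is rescaled by $\eta\sqrt{K-1}$, the expected update is*

$$\dot\theta_n=\sum_{z=1}^m V_z(p_{n-1})\,\omega(p_{n,z})\,p_{n,z}\,(e_z-p_n).\tag{1}$$

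For $m=2$ this is the model of Yang et al. (2026), up to the unit of time. The next two propositions describe cases in which cycling cannot occur.

**Proposition 2 (Unanimous preferences persist).** *If $p_{n,a}>p_{n,b}$ for every $n$ at time 0, the same holds at all later times. If $N=2$, each agent reverses its order of any two answers at most once.*

**Proposition 3 (The binary model corrects one mistake).** *Let $m=2$. There is $\epsilon_K>0$ such that for every $q>0$ and all sufficiently large $N$ the following holds. If one agent starts with accuracy at least $q$ and all others with accuracy at least $1-\epsilon_K$, then every accuracy tends to 1.*

**Failure with a third answer.** Say that the ring *cycles forever* if $\limsup_{t\to\infty}p_{n,z}(t)=1$ for every agent $n$ and every answer $z$.

**Theorem 1 (One mistaken agent yields chance accuracy).** *Fix $m\ge3$, $K\ge3$ and $\epsilon>0$. There are an integer $N_0$ and nonempty open sets of policies $U_{\rm bad},U_{\rm next},U_{\rm good}$, bounded away from the boundary of the simplex, with the following properties.*

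1. *Every policy in $U_{\rm next}\cup U_{\rm good}$ has accuracy above $1-\epsilon$.*
2. *Let $N\ge N_0$. If agent $N$ starts in $U_{\rm bad}$, agent 1 in $U_{\rm next}$ and all others in $U_{\rm good}$, then under (1) the ring cycles forever, and*

$$\limsup_{t\to\infty}\Big|\frac1N\sum_{n=1}^Np_{n,1}(t)-\frac1m\Big|\le\frac{C_m}N ,$$

*where $C_m$ depends only on $m$.*

The threshold $N_0$ is not explicit. If the initialization is unrestricted, a small ring suffices.

**Theorem 2 (Fifteen agents can cycle forever).** *For $m=3$, every $K\ge3$ and every $N\ge15$, there is a nonempty open set of initializations from which the ring (1) cycles forever.*

Appendix A develops the estimates for one agent, and Appendix B proves the statements above. The proofs also apply with $\omega\equiv1$, which is GRPO without division by the standard deviation.

> **Takeaway: merging the wrong answers is not a worst-case analysis.** Take the ring of Theorem 1 with $\epsilon\le\epsilon_K$ and $N$ large. Given its initial accuracies, the binary model predicts that all agents become perfectly accurate. With the wrong answers kept distinct, no agent converges, and the cohort ends within $O(1/N)$ of uniform guessing.

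## 6 Conclusion

The consensus behavior of two-agent binary Co-RL does not extend to large rings with three or more answers, for any fixed number $K\ge3$ of rollouts. Our results concern expected updates of tabular softmax policies. They give open sets of failures, and do not show that failure is typical. They are also long-run statements, since one lap of the wave multiplies the training time by a factor exponential in $N$. It remains open whether rings of 3 to 14 agents can cycle robustly, and how often a large randomly initialized ring does so.

## References

- O. Biggar and C. Papadimitriou. Computing stable limit cycles of learning in games. arXiv:2602.11315, 2026.
- J. Carr and R. Pego. Metastable patterns in solutions of $u_t=\epsilon^2u_{xx}-f(u)$. *Comm. Pure Appl. Math.*, 1989.
- A. Czechowski and G. Piliouras. Poincaré–Bendixson limit sets in multi-agent learning. arXiv:2102.00053, 2021.
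- A. Gaunersdorfer and J. Hofbauer. Fictitious play, Shapley polygons, and the replicator equation. *Games Econ. Behav.*, 1995.
- Y. Horikawa and H. Kitajima. Duration of transient oscillations in ring networks of unidirectionally coupled neurons. *Physica D*, 2009.
- J. Hwang and U. Hwang. When does exploration prevent collapse? arXiv:2611.01307, 2026.
- J. Hwang, S. Park, D. Choi and U. Hwang. The race is decided early! A kernel law predicts lock-in in majority-vote test-time RL. arXiv:2611.11165, 2026.
- A. Kiselev, F. Nazarov and A. Volberg. Global well-posedness for the critical 2D dissipative quasi-geostrophic equation. *Invent. Math.*, 2007.
- J. Mei, C. Xiao, C. Szepesvári and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020a.
- J. Mei et al. Escaping the gravitational pull of softmax. *NeurIPS*, 2020b.
- Z. Shao et al. DeepSeekMath. arXiv:2402.03300, 2024.
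- L. Shapley. Some topics in two-person games. *Advances in Game Theory*, 1964.
- D. Wiley, S. Strogatz and M. Girvan. The size of the sync basin. *Chaos*, 2006.
- Y. Yang et al. Co-RL: Unsupervised reasoning emerges from diverse cohort in multi-agent RL. arXiv:2608.17253, 2026.
- Y. Zuo et al. TTRL: Test-time reinforcement learning. arXiv:2504.16084, 2025.

## A Single-Agent Estimates

Constants may depend on $m$ and $K$. The notation $O_E$ also allows dependence on $E$. We use three facts about the vote:

$$p_z^K\le V_z\le Kp_z,\qquad 1-V_z\le K^2(1-p_z)^2,\qquad \operatorname{sign}(V_a-V_b)=\operatorname{sign}(p_a-p_b).\tag{2}$$

The first is immediate. The second holds because $z$ wins unless at least two draws differ from it. For the third, pair each vector of counts having $c_a>c_b$ with the vector in which these two counts are exchanged. Their probabilities have ratio $(p_a/p_b)^{c_a-c_b}$.

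### A.1 Score Coordinates

Consider one agent whose label has a prescribed distribution $v(t)$, which replaces $V(p_{n-1})$ in (1). The label is *pure* when $v$ is a unit vector. The sum of the logits is conserved, and we set it to zero. Put

$$y_z=e^{-\theta_z},\qquad Z=\sum_z1/y_z,\qquad \varrho_z=v_z\,\omega(p_z).$$

Then $\dot\theta_z=p_z(\varrho_z-\langle p,\varrho\rangle)$ and $p_z=1/(y_zZ)$, so $\dot y_z=-(\varrho_z-\langle p,\varrho\rangle)/Z$. Define *scores* by $u=-y$ initially and

$$\dot u_z=v_z\,\omega(p_z)/Z .\tag{3}$$

Then $u_a-u_b=y_b-y_a$ at all times. Since $\prod_z y_z=1$, score vectors modulo constants correspond homeomorphically to interior policies.

The leader $a$ has the highest score. The *gaps* are $g_z=u_a-u_z$ for $z\ne a$. The *spread* $G$ is the largest gap, and $P(u)=\prod_{z\ne a}g_z$.

**Lemma 1.**

(a) *We have $\max(m,P)\le Z\le m\prod_{z\ne a}(1+g_z)$ and $1-p_a\le\sum_{z\ne a}1/(g_zZ)$. Moreover $Z/\omega(p_z)=P+O((1+G)^{m-2})$ for every $z$.*

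(b) *Suppose $\int_\tau^t(1-v_b)\le E$. Let $x=u_b(t)-u_b(\tau)$, and let $G$ be the spread at time $\tau$. Then every other score rises by at most $E$, and*

$$t-\tau=\int_0^xP\big(u(\tau)+se_b\big)\,ds+O_E\big((1+G+x)^{m-1}\big).\tag{4}$$

(c) *Let $\Gamma\ge1$ and $S>0$, and suppose $u_a(\sigma)=u_b(\sigma)$. Suppose that on an interval containing $\sigma$ the spread is at most $\Gamma S$, all answers other than $a,b$ have gap at least $S/\Gamma$, and $Z(\dot u_b-\dot u_a)\ge1/\Gamma$. Then on this interval*

$$1-\max_zp_z(t)\le m^2\Gamma^{2m+1}/|t-\sigma| .$$

*Proof.* (a) We have $y_a\le1$, $y_z=g_z+y_a$, $1/y_a=\prod_{z\ne a}y_z$ and $1/y_a\le Z\le m/y_a$. With the AM–GM inequality, these give the inequalities. They also give $1/y_a=P+O((1+G)^{m-2})$. For $z\ne a$ we have $1/y_z=\prod_{z'\ne z}y_{z'}\le(1+G)^{m-2}$, so $Z(1-p_a)=O((1+G)^{m-2})$. Finally, $1/\omega(p_z)=1+O(1-p_a)$ because $\omega(0)=\omega(1)=1$.

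(b) The first claim follows from (3) and $Z\ge1$. Next,

$$t-\tau+O(E)=\int_\tau^tv_b=\int_\tau^t\frac{Z}{\omega(p_b)}\,\dot u_b .$$

Apply (a). Freezing the other scores changes $P$ by $O_E((1+G+x)^{m-2})$, which gives (4).

(c) Let $t'$ lie between $\sigma$ and $t$. Each gap at $t'$ is at most $\Gamma^2$ times the same gap at $t$. If the leader's value of $y$ is at least as large at $t'$ as at $t$, then $Z(t')\le mZ(t)$. Otherwise $y_z(t')\le\Gamma^2y_z(t)$ for all $z$. In both cases $Z(t')\le m\Gamma^{2m-2}Z(t)$.

Hence $g=|u_b(t)-u_a(t)|$ satisfies $gZ(t)\ge|t-\sigma|/(m\Gamma^{2m-1})$. Every gap at $t$ is at least $g/\Gamma^2$, so (a) finishes the proof. ∎

### A.2 Response to One Change of Label

An agent is *ready* for answer $b$ at time $\tau$ if its leader is some $a\ne b$, all its gaps lie in $[G/2,G]$, and

$$D:=\tfrac12\,g_b\,P(u(\tau))\in[\tau/2,\,m\tau].$$

In particular $G\asymp\tau^{1/m}$.

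**Lemma 2.** *There is a constant $L\ge1$ such that the following holds for every $E$, once $\tau$ is large enough in terms of $E$. Suppose the agent is ready for $b$ at $\tau$, that $\int_\tau^\infty(1-v_b)\le E$, and that $v_b\ge1-\omega_0/4$ on $[5\tau/4,(m+2)\tau]$. Then after $\tau$ the leader changes exactly once, transversally, from $a$ to $b$. The time $\tau'$ of this change lies in $[5\tau/4,(m+2)\tau]$, and*

$$\tau'=\tau+D+O_E(\tau^{1-1/m}),\qquad 1-\max_zp_z(t)\le\frac L{|t-\tau'|}\quad(t\ge\tau).\tag{5}$$

*Proof.* All answers other than $a,b$ stay at least $G/2-E\ge G/3$ below $u_a$. The integral in (4) equals $D$ at $x=g_b$. The quantity $g(t)=|u_b(t)-u_a(t)|$ differs from $|x-g_b|$ by at most $E$. Therefore

$$|t-\tau-D|\le g\,(G+g)^{m-1}+O_E\big((G+g)^{m-1}\big).\tag{6}$$

Let $J=[\tau+D-\tau/4,\ \tau+D+\tau/4]$. Outside $J$ the left side of (6) is at least $t/(4m+8)$. For large $\tau$ this forces $g\ge ct^{1/m}$, with $c$ independent of $E$. By continuity, $a$ leads before $J$. After $J$ the leader is $b$, since $u_b\le u_a$ would give $t\le\tau+D+O_E(G^{m-1})$. So all gaps are $\gtrsim t^{1/m}$ outside $J$, and Lemma 1(a) gives $1-\max_z p_z=O(1/t)$ there.

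On $J$ the spread is $O(G)$ by (4), and

$$Z(\dot u_b-\dot u_a)\ge\omega_0v_b-v_a\ge\omega_0/2 .$$

Thus there is exactly one crossing, and (6) with $g=0$ locates it. Lemma 1(c) gives the remaining bound on $J$, with a constant independent of $E$. ∎

A label path is *$E$-clean*, with *switches* $\tau_1<\tau_2<\cdots$, if it has a nominal label $b$ that advances by one modulo $m$ at each switch and the following hold.

- **(C1)** On each period delimited by the switches, including the first and last, $\int(1-v_b)\le E$.
- **(C2)** On each interval $[5\tau_j/4,(m+2)\tau_j]$, $v_b\ge1-\omega_0/4$.
- **(C3)** For each $j$, $\tau_{j+1}\ge(m+2)^2\tau_j$.

Suppose an agent receives a clean path, is ready at every switch, and $\tau_1$ is large. Lemma 2 applies on each period, because later labels do not affect it. Take the times $\tau'_j$ as the switches of the labels $V(p(t))$ that the agent produces. By (2), (5) and

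$$\int_0^\infty\min(1,K^2L^2/s^2)\,ds=2KL,$$

these labels satisfy (C1) with budget $4KL$ from time $\tau_1$ on. They also satisfy (C2) with strict inequality. Since $L$ does not depend on $E$, label errors do not accumulate along the ring.

**Continuation.** Call a ring *regular before $T$* if, before time $T$, every agent receives a clean path, with a fixed budget larger than $4KL$, and is ready at each switch. The estimates above then describe every agent up to and including time $T$. To apply them, replace the labels from $T$ on by the pure nominal label.

Conditions (C1) and (C2) have slack, so they persist slightly beyond $T$. By transversality, no further switch occurs immediately after $T$. Hence, to prove regularity for all time, it suffices to check that a switch occurring exactly at $T$ satisfies (C3) and finds its recipient ready.

### A.3 Repulsion Between Fronts

From now on $m\ge3$, except in B.1–B.3. Set

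$$\mu=\frac1m\log\Big(1+\frac m2\Big),\qquad\kappa=\frac1{(m+2)(m-1)} .$$

**Lemma 3.** *There is $R\ge(m+2)^2$, and for every $E$ a time $t_*(E)$, with the following property. Suppose the spread at time 0 is at most $E$ and the labels are $E$-clean, with first nominal label 1, $t_*(E)\le\tau_1\le\infty$ and $\tau_{j+1}\ge R\tau_j$. Then the agent's accuracy is at least $1-1/t$ on $[t_*(E),\tau_1]$, and it is ready at every switch. Moreover, with $\tau_0=0$ and some $\vartheta_j\in[\frac12,2]$,*

$$\frac1m\log\frac{\tau_j'}{\tau_j}=\mu+\kappa\,\vartheta_j\Big(\frac{\tau_{j-1}}{\tau_j}\Big)^{1/m}+O_E(\tau_j^{-1/m}).\tag{7}$$

*Proof.* For $t\le\tau_1$, (4) reads $t=x^m/m+O_E((1+x)^{m-1})$. So for large $t$ the leader is 1 and all gaps equal $(mt)^{1/m}+O_E(1)$. Lemma 1(a) gives the accuracy bound, and (5) gives (7) for $j=1$.

Put $\ell_j=(m\tau_j)^{1/m}$ and $\bar\xi=R^{-1/m}$. We take $R$ large and then $t_*(E)$ large. We show by induction that at $\tau_j$ the outgoing label leads and all gaps equal $\ell_j(1+O(\bar\xi))$. This implies readiness.

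Let $a$ be the leader at $\tau_j$, let $b$ be the incoming label, and let $g_z$ be the gaps. Put

$$g_a=0,\qquad\bar g=\frac1{m-1}\sum_{z\ne b}g_z,\qquad\xi=\frac{\ell_j}{\ell_{j+1}}\le\bar\xi .$$

For the induction we use only $g_z\le2\ell_j$, so the constants do not grow with $j$. Let $u_b$ rise by $g_b+s$ during $[\tau_j,\tau_{j+1}]$. Since $R$ is large, (4) gives $s\asymp\ell_{j+1}$ and

$$\frac{\ell_{j+1}^m}m=\int_0^s\prod_{z\ne b}(w+g_z)\,dw+O(\ell_j^m)+O_E(\ell_{j+1}^{m-1}).$$

The integral equals $(s+\bar g)^m/m+O(\xi^2\ell_{j+1}^m)$. So at $\tau_{j+1}$ the leader is $b$, and the gaps are

$$g_z'=s+g_z+O(E)=\ell_{j+1}+(g_z-\bar g)+O(\xi^2\ell_{j+1})+O_E(1),\qquad z\ne b.$$

This closes the induction.

The terms $g_z-\bar g$ sum to zero, so they cancel to first order in $\prod_z g'_z$. The next label $c$ differs from $a$ because $m\ge3$. Hence $g_c-\bar g=\ell_j\big(\frac1{m-1}+O(\bar\xi)\big)$, and at $\tau_{j+1}$

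$$D=\frac m2\,\tau_{j+1}\Big(1+\frac{\xi}{m-1}+O(\xi\bar\xi)+O_E(1/\ell_{j+1})\Big).$$

Substituting into (5) and taking logarithms gives (7). ∎

### A.4 Creating the Fronts

**Lemma 4.** *For every $R'>1$ there are $\delta>0$ and $L_1\ge L$ as follows. For every $t_0>0$ and all large $S$ there are nonempty open sets $U_{\rm bad},U_{\rm next}$, with bounded logits, such that policies in $U_{\rm next}$ have accuracy $1-O(S^{-m})$ and the following holds.*

*Let agents $N$ and $1$ start in $U_{\rm bad}$ and $U_{\rm next}$ at time $t_0$, and let the labels of agent $N$ satisfy $\int_{t_0}^\infty(1-v_1)\le\delta$. Then the leader of agent 1 runs through $1,2,\dots,m,1$ and stays at 1. The changes are transversal and occur at times $\sigma_1<\dots<\sigma_m$ of order $S^m$, with $\sigma_{i+1}\ge R'\sigma_i$, and*

$$1-\max_zp_{1,z}(t)\le L_1/\operatorname{dist}(t,\{0,\sigma_1,\dots,\sigma_m\}).$$

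*The implied constants may depend on $R'$.*

*Proof.* We choose, in this order, a small $\zeta\le\omega_0/4$ depending only on $m$ and $K$, a policy $\bar\pi$, a small $\delta\le1/4$, a large $H$, and a large $S$. Put $M=(SH^{m+1})^m$.

**The mistaken agent.** Let $\pi$ be the policy of agent $N$, with $\pi_1(t_0)\in(1/M,2/M)$. Let $t_1$ be the first time at which $\pi_1=1/2$. The logits satisfy $\dot\theta=\omega(\pi_1)\pi_1(e_1-\pi)$, up to an error of sup norm at most $2(1-v_1)$. Hence

$$\tfrac d{dt}\log\pi_1=\omega(\pi_1)\,\pi_1\|e_1-\pi\|_2^2+\dot\chi,\qquad|\chi|\le4\delta\le1 .$$

Before $t_1$, the derivative of $e^\chi/\pi_1$ therefore lies between two negative constants. It follows that $t_1-t_0\asymp M$ and $\pi_1(t)\le C/(t_1-t)$. Consequently

$$\|\theta(t)-\theta(t_0)\|_\infty\le C\log\frac{t_1-t_0}{t_1-t}+2\delta\qquad(t<t_1).\tag{8}$$

The log-odds of answer 1 have derivative at least $\omega_0\pi_1(1-\pi_1)-4(1-v_1)$. So they pass any fixed level within a bounded time after $t_1$, and they never fall by more than 1.

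Choose $\bar\pi$ with $0=\bar\pi_1<\bar\pi_2\ll\dots\ll\bar\pi_m$. By (2) we can arrange $\omega_0V_{z+1}(\bar\pi)>V_z(\bar\pi)$ for all $z<m$, with $1-\bar\pi_m$ as small as we wish in terms of $\zeta$. Let $U_{\rm bad}$ consist of the policies in a small neighborhood of $\bar\pi$ with $\pi_1\in(1/M,2/M)$.

By (8) and the bound on the log-odds, there is $c_1>0$, independent of $H$ and $S$, such that the labels $v=V(\pi)$ of agent 1 satisfy:

- (i) $\omega_0v_{z+1}-v_z\ge c_1$ for all $z<m$, on $[t_0,t_0+c_1M]$;
- (ii) $v_m\ge1-\omega_0/4$ on $[t_0,t_1-\zeta M]$;
- (iii) $v_1\ge1-\zeta$ on $[t_1+\zeta M,\infty)$.

**The first $m-1$ changes.** Define $U_{\rm next}$ by $|u_1-u_z-SH^z|<1$ for all $z\ge2$. Its accuracy bound follows from Lemma 1(a). Measure time for agent 1 by the clock $\varsigma=\int_{t_0}^tdt/Z$.

Under (i), $u_z-u_{z'}$ grows at a clock rate in $[c_1,1]$ whenever $z>z'$. So $z$ overtakes each lower answer at a clock value of order $SH^z$. For large $H$ the answers therefore take the lead in increasing order.

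Let $z$ take the lead at clock $\varsigma_z$ and time $\sigma_{z-1}$. Until then, the gaps among answers $1,\dots,z$ are $O(SH^z)$, and each $z'>z$ has a gap of order $SH^{z'}$. On $[\varsigma_z/3,2\varsigma_z/3]$ the former gaps are also $\gtrsim SH^z$. Lemma 1(a) gives

$$\sigma_{z-1}-t_0=\int_0^{\varsigma_z}Z\,d\varsigma\asymp(SH^z)^z\prod_{z'>z}SH^{z'},$$

with constants independent of $H$ and $S$. Successive values have ratio $\gtrsim H$. The last is of order $M/H^m$, so (i) is in force throughout.

**The last change.** Under (ii), each $u_m-u_z$ grows at a clock rate in $[\omega_0/2,1]$, from an initial size $O(M^{1/m}/H)$. By Lemma 1(a), at time $t_1-\zeta M$ all gaps lie in $[c_2M^{1/m},C_2M^{1/m}]$, where $c_2$ and $C_2$ depend only on $m$ and $K$.

While the gaps keep this order, $Z\gtrsim M^{1-1/m}$. So the scores move by $O(\zeta M^{1/m})$ during the next $2\zeta M$ time units. Under (iii), answer 1 then overtakes $m$ within clock $O(M^{1/m})$, while the other scores move by another $O(\zeta M^{1/m})$. Choose $\zeta$ so that these two movements total less than $c_2M^{1/m}/2$.

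The leader then passes directly from $m$ to 1, at a time $\sigma_m\asymp M$. Afterwards all gaps grow at clock rates in $[\omega_0/2,1]$, so they are $\gtrsim t^{1/m}$ for $t\ge2\sigma_m$.

**Confidence.** Fix $H$ so that all ratios $\sigma_{i+1}/\sigma_i$ exceed $R'$, and now let constants depend on $H$. Until $2\sigma_m$ the spread is $O(S)$. Within clock distance $S$ of a change, Lemma 1(c) applies with a constant $\Gamma$. At all other times every gap is $\gtrsim t^{1/m}$, and Lemma 1(a) gives $1-\max_zp_{1,z}=O(1/t)$. These constants do not depend on $t_0$ or $S$. ∎

## B Complete Proofs

### B.1 Proof of Proposition 1

Condition on the label $z$, which is independent of the agent's own draws $a^1,\dots,a^K$. Suppose $C$ of them equal $z$, with $0<C<K$. The advantages are $\sqrt{(K-C)/C}$ for these draws and $-\sqrt{C/(K-C)}$ for the others. The gradient of $\log p_a$ is $e_a-p$, and a draw different from $z$ has $\mathbb E\,e_{a^k}=(p-p_ze_z)/(1-p_z)$. The conditional mean update is therefore

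$$\eta\,\frac{\sqrt{C(K-C)}}K\cdot\frac{e_z-p}{1-p_z}.$$

The identity $\binom Kc=\frac{K(K-1)}{c(K-c)}\binom{K-2}{c-1}$ gives

$$\mathbb E\,\frac{\sqrt{C(K-C)}}K=\sqrt{K-1}\;p_z(1-p_z)\,\omega(p_z).$$

Averaging over the label proves (1). ∎

### B.2 Proof of Proposition 2

Let $d_n=u_{n,a}-u_{n,b}$. By (2) and (3), when $d_n=0$ the derivative $\dot d_n$ has the sign of $d_{n-1}$. The set where all $d_n$ vanish is invariant, so it cannot be reached from outside in finite time.

Suppose all $d_n$ start positive. At a first time when one vanishes, some $n$ has $d_n=0<d_{n-1}$. Then $\dot d_n>0$, which is a contradiction.

For $N=2$, if exactly one of $d_1,d_2$ vanishes, the two have the same strict sign immediately afterwards. They then keep it forever. ∎

### B.3 Proof of Proposition 3

Use the coordinate $x_n=\int_{1/2}^{p_{n,1}}ds/\big(2\omega(s)s^2(1-s)^2\big)$. Then (1) becomes $\dot x_n=f(x_{n-1})$, where $f=V_1-V_2$ is odd, increasing and bounded by 1. By (2), $I=\int_0^\infty(1-f)$ is finite. Choose $\epsilon_K$ so that $x_n(0)\ge3I+2$ for $n<N$. Let $x_N(0)\ge-X$, where $X=X(q)\ge0$.

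Work up to the first time at which $x_{N-2}=1$. Until then $x_{N-1}\ge f(1)t$, so $x_N\ge t-b_0$ with $b_0=X+I/f(1)$.

For $0\le a\le b$, say that an agent has *type* $(a,b)$ if $x(t)\ge\min(t,a-t)$ on $[0,a)$ and $x(t)\ge t-b$ for $t\ge b$. Agent $N$ has type $(0,b_0)$. Integration shows that an accurate successor of an agent of type $(a,b)$ satisfies

$$x(t)\ge2+\max\{\min(t,2a-t),\ t-2(b-a)\}.$$

If $b\le2a+1$, this successor stays positive. Otherwise it has type $(2a+1,2(b-a))$.

After $k$ steps of the second kind, $a_k=2^k-1$ and $b_k/2^k\le b_0-k+2$. So some agent with index at most $b_0+4$ stays positive. All later agents up to $N-2$ then have nondecreasing $x$. For $N\ge b_0+7$, it follows that $x_{N-2}$ never reaches 1. Hence $x_{N-1}\to\infty$, and going around the ring gives $x_n\to\infty$ for every $n$. ∎

### B.4 Proof of Theorem 1

**Choice of parameters.** Let $d_0=\frac1m\log R$, and define

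$$h_l(d)=dl+2l^2,\qquad\gamma(d)=\tfrac\kappa4e^{-d-4m}.$$

Apply Lemma 4 with $R'=e^{m(d_0+2m)}$. Put $E_1=4KL_1+1$ and choose $t_0\ge\max\{t_*(E_1),K^2/\delta,2/\epsilon\}$.

Let $U_{\rm good}$ be the set of policies reached at time $t_0$ under the pure label 1, starting from spread less than 1. It is open and has bounded logits. Its policies have accuracy above $1-\epsilon$ by Lemma 3. Take $U_{\rm bad}$ and $U_{\rm next}$ from Lemma 4 with $S$ large, and choose $N_0$ last.

Since (1) is autonomous, we may start the ring at time $t_0$. Extend every agent back to time 0 under the pure label 1. We assign budgets as follows.

- Agents $2,\dots,N-1$ have budget $E_1$.
- Agent $N$ has a budget $E_2\ge E_1$ that bounds its spread at time 0.
- Agent 1 has a budget $E_3>t_*(E_2)+E_2$ that bounds its spread at time 0. Everything agent $N$ emits before $t_*(E_2)$ is counted as error in the first period of agent 1.

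None of these budgets depends on $N$. We include the hypotheses of Lemma 3 in the definition of regularity.

Each relay multiplies a switch time by at least $5/4$. So while the ring is regular, agent $N-1$ receives no switch before $T_N=(5/4)^{N-3}\sigma_1$. Until then, Lemma 3 and (2) bound the total label error of agent $N$ by $K^2/t_0\le\delta$, so Lemma 4 applies.

For large $N$, $T_N$ exceeds $t_*(E_2)$, $t_*(E_3)$ and $(m+2)\sigma_m$. Thus Lemma 4 describes agent 1 up to $T_N$, and Lemmas 2 and 3 describe it afterwards. Its output satisfies (C1) with budget $4KL_1<E_1$, and (C2) strictly. For the other agents, the accuracy bound in Lemma 3 covers the first period. By continuation, it remains to show that successive switches always have ratio at least $R$.

**Front coordinates.** Unroll the ring, so that position $n\ge1$ is agent $n$ modulo $N$. For $1\le i\le m$, front $i$ is the change of leader from $i$ to $i+1$ modulo $m$. Let $e^{mx_{n,i}}$ be the time at which it passes position $n$. For $1-m\le i\le0$, set $x_{n,i}=x_{n-N,i+m}$ if $n>N$, and $x_{n,i}=-\infty$ otherwise. By (7),

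$$x_{n+1,i}=x_{n,i}+\mu+\kappa\vartheta_{n,i}\,e^{-(x_{n,i}-x_{n,i-1})}+\varepsilon_{n,i}.\tag{9}$$

This holds for $1\le i\le m$, and for $2-m\le i\le0$ when $n>N$.

The errors are $O_E(e^{-x_{n,i}})$, with $E$ the budget of the recipient, so they decay geometrically in $n$. The budgets $E_2$ and $E_3$ occur only for $n\ge N-1$. Taking $S$ and then $N_0$ large, we obtain $\sum_n|\varepsilon_{n,i}|\le\gamma(d_0)/2$.

**A barrier.** We claim that, with $d=d_0$,

$$x_{n,i}-x_{n,i-l}\ge h_l(d)\qquad(1\le i\le m,\ 1\le l\le m).\tag{10}$$

We argue by induction over the switches in chronological order. Four cases are immediate.

- If $x_{n,i-l}=-\infty$, there is nothing to prove.
- For $n=1$, the claim follows from the choice of $R'$.
- For $l=m$ and $n>N$, the left side is $x_{n,i}-x_{n-N,i}\ge N\mu-1$, which suffices for large $N$.
- For $n=N+1$ and $i-l\le0$, the left side is at least $N\mu-1-(x_{1,m}-x_{1,1})$, which also suffices for large $N$.

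In all other cases $l<m$, and we pass from position $n$ to $n+1$ by applying (9) to both fronts. Let $\Delta$ and $\Delta'$ be the left side of (10) at these two positions. Every term used below belongs to an earlier switch.

If $\Delta\ge h_l+1$, then $\Delta'\ge\Delta-2\kappa-\gamma\ge h_l+\gamma$, because $\kappa\le1/10$.

If $\Delta<h_l+1$, the bounds (10) for lengths $l-1$ and $l+1$, with $h_0=0$, give

$$x_{n,i}-x_{n,i-1}\le h_l+1-h_{l-1}=d+4l-1,$$

$$x_{n,i-l}-x_{n,i-l-1}\ge h_{l+1}-h_l-1=d+4l+1 .$$

For $i=1$, the first line uses (10) at position $n-N$. The rear front is therefore slowed more than the forward one:

$$\Delta'-\Delta\ge\kappa e^{-d-4l}\Big(\frac e2-\frac2e\Big)-\gamma\ge\gamma .$$

In both cases

$$\Delta'\ge h_l(d)+\gamma(d).\tag{11}$$

This proves (10). Its case $l=1$ gives the required ratio $R$, so the ring is regular for all time. Every front passes every position, and (5) shows that the ring cycles forever.

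**Equal spacing.** Put $d^*=(N\mu-1)/m-2m$. The case $l=m$ of (10) holds for every $d\le d^*$.

Suppose (10) holds for some $d\in[d_0,d^*]$ at all large $n$. Since $\varepsilon_{n,i}\to0$, the derivation of (11) applies at all large $n$. So (10) eventually holds with $\min\{d+\gamma(d^*)/m,\ d^*\}$ in place of $d$. After finitely many repetitions, it holds with $d^*$ at all large $n$.

Eventually, then, successive fronts are at least $d^*$ apart in the coordinate $x$, and each step (9) has length at most $\mu+e^{-d^*}$. When front $i$ passes position $n$, front $i-1$ has already passed position $n+k$, where

$$k=\Big\lfloor\frac{d^*}{\mu+e^{-d^*}}\Big\rfloor\ge\frac Nm-C'_m .$$

So at every late time each answer leads for at least $N/m-C'_m$ agents. Each answer therefore leads for at most $N/m+mC'_m$ agents.

By (5), an agent puts probability at least $1-10L/t$ on its leader unless a front passes it during $[0.9t,1.1t]$. Each front passes at most one position in this interval, since $1.1/0.9<5/4$. There are thus at most $m$ exceptions, and the bound on the average accuracy follows. ∎

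### B.5 Proof of Theorem 2

**A recurrence for the gaps.** Let $m=3$ and use the budget $4KL+1$. Let $\tau_{n,j}$ be the switches received by agent $n$. Let $s_{n,j}$ be the gap, at time $\tau_{n,j+1}$, between its leader and its previous leader.

Drop the index $n$. Suppose that at $\tau_j$ the previous leader has gap $s_{j-1}$ and the incoming label has gap $s_{j-1}+s_{j-2}+O(1)$. While the ring is regular, Lemma 1(b) reproduces this form at $\tau_{j+1}$, with $s_j\gtrsim s_{j-1}$. Equations (4) and (5) give

$$\tau_{j+1}-\tau_j=A(s_j,s_{j-1},s_{j-2})+O(s_j^2),\qquad\tau'_{j+1}-\tau'_j=B(s_j,s_{j-1})+O(s_j^2),\tag{12}$$

where

$$A(x,y,z)=\frac{x^3}3+\frac{x^2y}2+\frac{y(y+z)^2}2,\qquad B(x,y)=\frac{x^3}3+\frac{x^2y}2+\frac{x(x+y)^2}2 .$$

We place three fronts on the ring, so that $\tau_{n,j}=\tau'_{n-1,j}$ for $n>1$ and $\tau_{1,j}=\tau'_{N,j-3}$. With the convention $s_{0,j}=s_{N,j-3}$,

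$$A(s_{n,j},s_{n,j-1},s_{n,j-2})=(1+\varepsilon_{n,j})\,B(s_{n-1,j},s_{n-1,j-1}),\tag{13}$$

where $\varepsilon_{n,j}=O(1/s_{n,j})$.

**An exact wave.** For $0<r\le1/5$, let $\lambda(r)=B(1,r)/A(1,r,r^2)$. Since $B(1,r)\in[5/6,1.154]$ and $A(1,r,r^2)\in[1/3,0.44]$, we have $1.8<\lambda<3.5$. Moreover

$$\lambda(1/5)=21625/8233>2.6266,\qquad2.6266^5>125 .$$

So for $N\ge15$ the function $\lambda(r)^Nr^9$ exceeds 1 at $r=1/5$, and it tends to 0 with $r$. Fix $r<1/5$ with $\lambda^Nr^9=1$.

For any $S>0$, the array $s^*_{n,j}=Sr^{-j}\lambda^{n/3}$ solves (13) with zero error. Its switch times are

$$\tau^*_{n,j+1}=(s^*_{n,j})^3A(1,r,r^2)/(1-r^3).$$

They have ratio $r^{-3}>125$. At each switch the two gaps have ratio $1+r$, and $D=(\lambda-1)\tau^*$. So (C3) and readiness hold with slack.

**Stability of the wave.** Put $x_{n,j}=\log(s_{n,j}/s^*_{n,j})$, and let $X_j\in\mathbb R^{4N}$ collect the rows $j,\dots,j-3$. Since $A$ increases in its first argument, (13) can be solved successively for $n=1,\dots,N$. This gives a map $X_j=\Phi(X_{j-1},\varepsilon_{\cdot,j})$ that is smooth near the origin. By homogeneity, it commutes with adding a constant to all entries.

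Its linearization is

$$\alpha_0x_{n,j}+\alpha_1x_{n,j-1}+\alpha_2x_{n,j-2}=\beta_0x_{n-1,j}+\beta_1x_{n-1,j-1}.$$

Here $\alpha$ and $\beta$ are the logarithmic gradients of $A$ and $B$, divided by 3. Both are probability vectors. With $\bar\alpha=\alpha_1+\alpha_2$, differentiation gives

$$\bar\alpha=\frac{r+3r^3(1+r)^2}{2+3r+3r^3(1+r)^2}\le\frac{r(1+0.9r)}{2+3r},\qquad\alpha_2\le r^4,\qquad\beta_1=\frac{r(3+2r)}{5+9r+3r^2}\le\frac1{10}.$$

Consequently

$$\beta_1-\bar\alpha\ge r\,\frac{1-0.5r-5.1r^2-2.7r^3}{(5+9r+3r^2)(2+3r)}\ge\frac r{27}.$$

Let $Q=\alpha_0\alpha_1+\alpha_1\alpha_2+4\alpha_0\alpha_2$. Then $Q\le\bar\alpha(1-\bar\alpha)+3\alpha_2$, so

$$\beta_0\beta_1-Q\ge(\beta_1-\bar\alpha)(1-\beta_1-\bar\alpha)-3r^4\ge\frac{0.8r}{27}-0.024r>0 .$$

Write $\alpha(w)=\sum_k\alpha_kw^k$ and $\beta(w)=\sum_k\beta_kw^k$. For $w=e^{i\varphi}\ne1$,

$$|\beta(w)|^2=1-2\beta_0\beta_1(1-\cos\varphi)<1-2Q(1-\cos\varphi)\le|\alpha(w)|^2 ,$$

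where we used $1-\cos2\varphi\le4(1-\cos\varphi)$. Since $\alpha_0>1/2$, the polynomial $\alpha$ has no zero in the closed unit disc. The maximum principle gives $|\beta/\alpha|<1$ on that disc, except at $w=1$.

An eigenvalue $1/w$ with $|w|\le1$ corresponds to a solution $x_{n,j}=w^{-j}c_n$, which requires $w^3(\beta(w)/\alpha(w))^N=1$. Hence $w=1$ and $c_n$ is constant. A generalized eigenvector $x_{n,j}=j+c_n$ would require $N(\alpha'(1)-\beta'(1))=3$. This is impossible, because $\beta\le\alpha$ on $[0,1]$ with equality at 1.

So modulo constants, the linearization has spectral radius below one. In a suitable norm on the quotient, $\Phi$ maps every sufficiently small ball into itself, provided the errors are small enough for that ball.

**Initialization.** Start agent $n$ at time $\tau^*_{n,1}$ with leader 1 and with gaps to answers 3 and 2 within 1 of $s^*_{n,0}$ and $s^*_{n,0}+s^*_{n,-1}$. Feed it pure labels that switch at the times $\tau^*_{n,j}$, up to a common time $t_0>\tau^*_{N,5}$. Take $t_0$ to be a fixed multiple of $S^3$ that is not a switch time. The states reached at $t_0$ form a nonempty open set. From $t_0$ on, run the ring (1).

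Only boundedly many switches precede $t_0$. By (4) and (5), the gaps and leader changes at these switches match the exact wave up to factors $1+O(1/S)$. For large $S$, the leader of each agent at $t_0$ is therefore the nominal label of its successor. The concatenated label paths satisfy (C1) and (C2) with slack, and $X_4=O(1/S)$. For $j\ge5$, (13) holds with error $O(1/S)$ while the ring is regular, including on periods that begin before $t_0$.

**Persistence.** Fix a small invariant ball and take $S$ large. Suppose the ring is regular before $T$, and agent $n$ receives its switch $j+1$ at $T$. Complete the values $s_{n',j'}$ defined so far to a full array by solving (13) with zero error. The array stays in the ball, so ratios of neighboring entries are close to those of the exact wave.

Summing the first formula of (12) shows that $\tau_{n,j}/s_{n,j-1}^3$ is close to its value in the wave. The second formula, applied to the predecessor, then shows that $\tau_{n,j+1}/\tau_{n,j}$ is close to $r^{-3}$. This gives (C3).

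Hence (13) holds with error $O(1/S)$ for the new value $s_{n,j}$, and the array including this value also stays in the ball. Since readiness has slack, agent $n$ is ready at $T$.

By continuation, the ring is regular for all time. Every switch is passed on, so by (5) the ring cycles forever. ∎
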